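# Solving the Regret Game with a Square and Two Discs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Suppose that we must guess $T$ binary outcomes, one after the other. Our *regret* is the number of mistakes we make minus the number made by the best of a given set of experts. In Chapter 2 of his thesis [9], Koolen treats this task as a game and solves it exactly. We give a simpler proof of that solution, which uses none of the cited results.

**Experts** The outcomes are called $\mathsf y$ and $\mathsf n$. The experts enter only through a function $L^*\colon\{\mathsf y,\mathsf n\}^T\to\mathbb R$, the loss of the best expert. We assume that $L^*$ is *1-Lipschitz*: its values on sequences that differ in one position are at most $1$ apart. The central example is the pair of *constant experts*, for which $L^*$ counts the occurrences of the rarer outcome.

**The Result** The solution has two parts. The first gives the value and the unique equaliser saddle point of every subgame, for every 1-Lipschitz $L^*$ [9, Theorems 2.5.2 and 2.8.1]. The second says that for the constant experts the minimax regret $\mathcal V$ satisfies

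$$\sqrt{\frac{T-1}{2\pi}}\;\le\;\mathcal V\;\le\;\sqrt{\frac{T+1}{2\pi}} \tag{1}$$

for all $T\ge1$ [9, Theorem 2.5.3]. We prove both parts in full.

**The Simplification** The first part follows from one identity for Cover's potential [3]. It needs no minimax theorem, no classification of $2\times2$ games and no boundary cases.

The larger saving is in the second part. The usual proofs evaluate a binomial sum and then estimate the resulting binomial coefficient. We skip both steps. Counting the roots of a polynomial shows that $1/\mathcal V^2$ is an integral over a square, and the inscribed and circumscribed discs of that square give the two sides of (1). Even and odd $T$ are handled together, and no factorial, Gamma function or Wallis recurrence appears.

**Goal & Outline** Section 2 defines and solves the game, and Section 3 proves (1). Section 4 deduces Koolen's sampling algorithm and his loss horizon bound. Section 5 compares the proof with earlier ones and credits its ingredients, and Section 6 concludes.

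## 2 The Regret Game

### 2.1 Rules

We identify $\mathsf y$ with $+1$ and $\mathsf n$ with $-1$. In each trial we choose a prediction $p$ and Adversary chooses an outcome $a$. Given the past, the two choices are independent, and they equal $\mathsf y$ with probabilities $\sigma$ and $\tau$ respectively. Both probabilities may depend on all earlier predictions and outcomes.

For a sequence $x$ of $t\le T$ outcomes, the game $\mathcal G_x$ consists of the $T-t$ trials that remain after $x$. Its *cost* is our number of mistakes in those trials, minus $L^*$ of the completed sequence. We minimise the expected cost and Adversary maximises it. The value of $\mathcal G_x$ is written $\mathcal V_x$. For empty $x$ the cost is the regret, and the value is the *minimax regret* $\mathcal V$.

As in [9], a saddle point at $x$ means a saddle point of the one-trial game with costs $\mathbf 1_{p\ne a}+\mathcal V_{xa}$. A strategy is an *equaliser* if the expected cost does not depend on the opponent's strategy. A pair of equalisers is automatically a saddle point.

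Throughout, $z$ denotes a sequence of independent fair signs, of the length needed to complete a sequence of $T$ outcomes.

### 2.2 One Identity Serves Both Players

We write down the value and check that either player can enforce it single-handedly.

**2.1. THEOREM.** *Let $L^*$ be 1-Lipschitz. For each $x$ of length $t\le T$, the game $\mathcal G_x$ has value*

$$\mathcal V_x=\frac{T-t}{2}-\mathbb E\,L^*(xz). \tag{2}$$

*For $t<T$ there is a unique equaliser saddle point $\langle\hat\sigma_x,\hat\tau_x\rangle$ at $x$, and*

$$\hat\sigma_x=\frac{\mathcal V_{x\mathsf y}-\mathcal V_{x\mathsf n}+1}{2},\qquad \hat\tau_x=\frac12,\qquad \mathcal V_x=\frac{\mathcal V_{x\mathsf y}+\mathcal V_{x\mathsf n}+1}{2}.$$

*If either player follows these probabilities in every trial, then the expected cost is exactly $\mathcal V_x$, whatever the other does.*

*Proof.* Let $W_x$ be the right-hand side of (2). For $t<T$, conditioning on the first sign of $z$ gives $W_x=(W_{x\mathsf y}+W_{x\mathsf n}+1)/2$. By the Lipschitz assumption,

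$$d_x:=W_{x\mathsf y}-W_{x\mathsf n}=\mathbb E\bigl[L^*(x\mathsf nz)-L^*(x\mathsf yz)\bigr]\in[-1,1], \tag{3}$$

so $\hat\sigma_x:=(1+d_x)/2$ is a probability. Adding $\mathbf 1_{p\ne a}=(1-ap)/2$ to $W_{xa}-W_x=(a\,d_x-1)/2$ gives

$$\mathbf 1_{p\ne a}+W_{xa}-W_x=\frac{a\,(d_x-p)}{2}. \tag{4}$$

Given the past, the right-hand side has mean

$$(2\tau-1)(\hat\sigma_x-\sigma).$$

This product is constant in $\tau$ exactly when $\sigma=\hat\sigma_x$, and constant in $\sigma$ exactly when $\tau=1/2$. In both cases it is zero.

Now sum (4) over the trials of $\mathcal G_x$. Since $W=-L^*$ on complete sequences, the left-hand sides add up to the cost minus $W_x$. So we can hold the expected cost at $W_x$ by always playing $\hat\sigma$, and Adversary can do the same by always playing $1/2$. Hence $\mathcal V_x=W_x$ for every $x$. The displayed product is therefore the expected cost of the one-trial game minus $\mathcal V_x$, and we have already found its unique equalisers. $\square$

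## 3 The Minimax Regret for Constant Experts

In this section $L^*$ is the loss of the best constant expert. With $S:=z_1+\dots+z_T$ we have $L^*(z)=(T-|S|)/2$, so (2) becomes

$$2\mathcal V=\mathbb E|S|.$$

Put $k:=\lceil T/2\rceil-1$, so that $2k+1\le T\le 2k+2$.

### 3.1 Counting Roots

We find $\mathcal V$ by asking how a majority vote responds when the coins are biased.

**3.1. LEMMA.** $\displaystyle\quad \frac1{\mathcal V}=\int_{-1}^1(1-u^2)^k\,du.$

*Proof.* With $\operatorname{sgn}0:=0$, consider the polynomial

$$M(u):=\mathbb E\Bigl[\operatorname{sgn}(S)\prod_{t=1}^T(1+uz_t)\Bigr].$$

For $|u|\le1$ this is the mean of $\operatorname{sgn}S$ when the signs are independent with mean $u$. In particular $M(\pm1)=\pm1$. The coefficient of $u$ is $M'(0)=\mathbb E[\operatorname{sgn}(S)\,S]=2\mathcal V$.

Replacing $z$ by $-z$ shows that $M$ is odd. Its degree is at most $T\le 2k+2$, and hence at most $2k+1$. So $M'$ is even, of degree at most $2k$.

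Since the product has mean $1$,

$$1+M(u)=\mathbb E\Bigl[(1+\operatorname{sgn}S)\prod_{t=1}^T(1+uz_t)\Bigr].$$

Only sequences with $S\ge0$ contribute, and each of them has at least $\lceil T/2\rceil=k+1$ entries $+1$. Thus $(1+u)^{k+1}$ divides $1+M$, so $(1+u)^k$ divides $M'$. As $M'$ is even, $(1-u)^k$ divides it too. These factors use up the whole degree, so

$$M'(u)=2\mathcal V\,(1-u^2)^k.$$

Integrate over $[-1,1]$ and use $M(1)-M(-1)=2$. $\square$

### 3.2 A Square Between Two Discs

To estimate the integral, we square it.

**3.2. THEOREM.** *For every $T\ge1$, the minimax regret against the two constant experts satisfies*

$$\frac{T-1}{2\pi}\;\le\;\frac{2k+1}{2\pi}\;\le\;\mathcal V^2\;\le\;\frac{2k+2}{2\pi}\;\le\;\frac{T+1}{2\pi}.$$

*In particular, (1) holds.*

*Proof.* The outer inequalities restate $2k+1\le T\le2k+2$. By Lemma 3.1,

$$\frac1{\mathcal V^2}=\iint_{[-1,1]^2}\bigl((1-u^2)(1-v^2)\bigr)^k\,du\,dv.$$

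Write $r^2=u^2+v^2$. Since $0\le u^2v^2\le r^4/4$,

$$1-r^2\;\le\;(1-u^2)(1-v^2)\;\le\;(1-r^2/2)^2.$$

The square contains the disc $r\le1$ and lies in the disc $r\le\sqrt2$. The three expressions above are nonnegative on the small disc, the square and the large disc respectively. Taking $k$-th powers and using polar coordinates on the discs, we get

$$\frac{2\pi}{2k+2}=\int_0^1(1-r^2)^k\,2\pi r\,dr\;\le\;\frac1{\mathcal V^2}\;\le\;\int_0^{\sqrt2}(1-r^2/2)^{2k}\,2\pi r\,dr=\frac{2\pi}{2k+1}.\qquad\square$$

### 3.3 Example

For $T=1$ and $T=2$ we have $k=0$ and $\mathcal V=1/2$. The last display then compares three areas: $\pi\le4\le2\pi$. For $T=3$ and $T=4$ we have $M(u)=(3u-u^3)/2$, so $\mathcal V=3/4$. The inner bounds of Theorem 3.2 place this value between $0.69$ and $0.80$.

## 4 Two Consequences

### 4.1 Sampling the Minimax Strategy

The expectation in (3) need not be computed, since one sample of it suffices. This is Algorithm 2.1 and Theorem 2.5.4 of [9].

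**4.1. COROLLARY.** *Let $L^*$ be 1-Lipschitz. After outcomes $x$, draw a fresh $z$ and predict $\mathsf y$ with probability*

$$\frac{1+L^*(x\mathsf nz)-L^*(x\mathsf yz)}{2}.$$

*This rule implements the minimax strategy $\hat\sigma$.*

*Proof.* The displayed number lies in $[0,1]$ by the Lipschitz assumption. As $z$ is fresh, its mean given the past is $\hat\sigma_x$, by (3). $\square$

### 4.2 A Loss Horizon

In the game with *loss horizon* $k$, play continues forever, but Adversary must keep the loss of the best constant expert at most $k$. The following bounds imply those of [9, Theorem 2.7.1].

**4.2. COROLLARY.** *The game with loss horizon $k$ has the same minimax regret $\mathcal V$ as the game with $T=2k+1$ trials. Hence*

$$\sqrt{\frac{k+1/2}{\pi}}\le\mathcal V\le\sqrt{\frac{k+1}{\pi}}.$$

*Proof.* After $2k+1$ trials the losses of the two experts sum to $2k+1$, so exactly one expert has loss at most $k$. Adversary is therefore unconstrained up to that time, and this expert stays best in every permitted continuation. From then on we can keep the regret fixed by following that expert, and Adversary can keep it from falling by always playing that expert's prediction. So the two values agree, and Theorem 3.2 applies. $\square$

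## 5 Related Research

All the statements above are known. Our contribution is the route to them.

**The Game** The potential (2) and the strategy $\hat\sigma$ go back to Cover [3]. Rakhlin and Sridharan [10] give a modern account for Lipschitz functions, with a proof by backward induction. For static experts the strategy is the minimax forecaster of [1], and Cesa-Bianchi and Shamir [2] also implement it with one random future. Koolen [9] solves general $2\times2$ games first, verifies a condition that excludes pure saddle points, and treats $|d_x|=1$ separately.

Our proof of Theorem 2.1 is a streamlining of Cover's argument. Identity (4) is the familiar representation of a coin-tossing martingale, which also underlies hedging in the binomial model [4] and the discrete Itô formula used for two experts in [6]. Because its mean factorises, it gives both players' guarantees and uniqueness together.

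**The Estimate** The proof of (1) in [9] telescopes a binomial sum into de Moivre's closed form for $\mathbb E|S|$, whose history is told in [5]. It then separates even and odd $T$, and uses log-convexity of $\Gamma$ together with $\Gamma(1/2)=\sqrt\pi$.

The simplest self-contained alternative we know replaces $\Gamma$ by the Wallis integrals $\int_0^{\pi/2}\sin^m\theta\,d\theta$; see [11, Appendix A] for a recent instance of this calculation. That route still needs de Moivre's formula and a reduction to one parity. It then derives a recurrence by partial integration, solves it for even and for odd indices, and matches three consecutive integrals with the binomial coefficient. Section 3 replaces all of this by one root count and one comparison of domains. The inner bounds of Theorem 3.2 are a form of Wallis's inequality, of which sharper versions are known [8].

**Borrowed Ideas** The formula for $M'(0)$ is a case of the Margulis–Russo formula. Determining a polynomial from its flatness at two endpoints is standard in Hermite interpolation and in the design of maximally flat filters. For odd $T$, the function $M'/2$ is the classical density of the median of $T$ uniform points in $[-1,1]$, and Hjort and Stoltenberg [7] use such medians to derive Wallis's product through a limit theorem.

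Squaring an integral and trapping the square between discs is the textbook method for the Gaussian integral. Wästlund [12] proves Wallis's product by a different comparison with circles. Here the discs are applied directly to a polynomial, where they give the constants of (1) at every finite $T$. We have not seen this proof of (1) elsewhere, but claim no priority for its individual devices.

## 6 Conclusion

The solution of the regret game rests on three short steps. Identity (4) gives the value and the equaliser strategies for every 1-Lipschitz best expert. For the constant experts, a root count turns the reciprocal of that value into an integral. Comparing a square with two discs then places the minimax regret between $\sqrt{(T-1)/(2\pi)}$ and $\sqrt{(T+1)/(2\pi)}$.

## References

[1] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire and M. K. Warmuth. How to use expert advice. *Journal of the ACM* 44(3):427–485, 1997.

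[2] N. Cesa-Bianchi and O. Shamir. Efficient transductive online learning via randomized rounding. arXiv:1106.2429.

[3] T. M. Cover. Behavior of sequential predictors of binary sequences. In *Transactions of the Fourth Prague Conference on Information Theory, Statistical Decision Functions, Random Processes* (1965), 263–272, 1967.

[4] J. C. Cox, S. A. Ross and M. Rubinstein. Option pricing: a simplified approach. *Journal of Financial Economics* 7(3):229–263, 1979.

[5] P. Diaconis and S. Zabell. Closed form summation for classical distributions: variations on a theme of de Moivre. *Statistical Science* 6(3):284–302, 1991.

[6] L. Greenstreet, N. J. A. Harvey and V. Sanches Portella. Efficient and optimal fixed-time regret with two experts. arXiv:2203.07577, 2022.

[7] N. L. Hjort and E. Aa. Stoltenberg. Probability proofs for Stirling (and more): the ubiquitous role of $\sqrt{2\pi}$. arXiv:2410.19555, 2024.

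[8] D. K. Kazarinoff. On Wallis' formula. *Edinburgh Mathematical Notes* 40:19–21, 1956.

[9] W. M. Koolen. *Combining Strategies Efficiently: High-Quality Decisions from Conflicting Advice*. PhD thesis, Universiteit van Amsterdam, 2011.

[10] A. Rakhlin and K. Sridharan. A tutorial on online supervised learning with applications to node classification in social networks. arXiv:1608.09014, 2016.

[11] V. Reis and Z. Song. Three standard deviations suffice while one does not. arXiv:2609.34471, 2026.

[12] J. Wästlund. An elementary proof of the Wallis product formula for pi. *American Mathematical Monthly* 114(10):914–917, 2007.
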